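# When Can Constrained Subcodes of Decodable Linear Codes Achieve Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to signal over a noisy channel with an input constraint is to take a linear code that is decodable over the unconstrained channel, and to transmit only those codewords that satisfy the constraint. We ask what rate this approach can reach when the linear code is chosen as well as possible. For every irreducible finite-state binary constraint, and every binary-input memoryless symmetric channel of capacity $0<C<1$, we show that it reaches the capacity of the constrained channel if and only if the constraint is *affine*. This means that the constrained words of each length form a union of boundedly many cosets of linear codes. The 2-charge constraint is affine, while the nontrivial runlength-limited (RLL) constraints are not. We also determine the best rate exactly when the Fourier coefficients of the constraint decay fast enough relative to $C$. For the $(1,\infty)$-RLL constraint, whose noiseless capacity is $C_0\approx0.694$, the best rate is $C_0+C-1$ whenever $C\ge C_0$. On erasure channels with $C<(1-C_0)^{1/3}\approx0.674$, it is strictly larger than $C_0+C-1$.

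## I. Introduction

Recording and energy-harvesting systems often accept only sequences that obey a constraint [1], and these sequences must also be protected against noise. Rameshwar and Kashyap [2] studied the number $N(\mathcal C;\mathcal A)$ of constrained words in a linear code $\mathcal C$, using the Fourier transform of the constraint. Their motivation was that if $\mathcal C$ is decodable over a binary-input memoryless symmetric (BMS) channel, then so is its constrained subcode, with the same decoder.

In this paper, we let the code vary. How large can $N(\mathcal C;\mathcal A)$ be, over *all* decodable linear codes? We call the resulting rate the *subcode capacity*, and compare it with the capacity of the input-constrained channel.

Earlier work gives lower bounds, and upper bounds for particular codes. Let $C$ be the capacity of the unconstrained channel and $C_0$ the noiseless capacity of the constraint. The coset-averaging argument of Patapoutian and Kumar [3] yields the rate $C_0+C-1$. For the $(1,\infty)$-RLL constraint, it was shown in [4] that subcodes of Reed–Muller (RM) codes achieve $C/2$, and that those of one lexicographically ordered family cannot exceed $\min(7C/8,C_0)$. On numerical evidence at large erasure probabilities, it was conjectured in [4, Sec. III-A] that this family, with the RM decoder, falls short of the capacity of the constrained erasure channel. Sampling estimates for RM codes of moderate length appear in [5].

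Related questions have been studied for memoryless inputs. Ahlswede [6] showed that group codes do not achieve the capacity of general channels. For the Gaussian channel, Loeliger [7] achieved $\frac12\log \mathrm{SNR}$ with a lattice decoder that ignores the power constraint, and Erez and Zamir [8] reached capacity by modifying the scheme and its decoder. We know of no earlier converse for finite-state constraints that covers all linear codes.

Our main result, Theorem III.1, is a classification. For irreducible finite-state constraints and BMS channels with $0<C<1$, the subcode capacity equals the constrained capacity exactly when the constraint is affine. In particular, the conjecture of [4] holds at every erasure probability in $(0,1)$, and with RM codes replaced by arbitrary linear codes. Neither capacity is known in general, so the proof cannot compare formulas. We show instead that, for a non-affine constraint, any input distribution carried by a decodable linear code can be improved by random local changes that respect the constraint.

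Our second result, Theorem III.2, combines the Fourier identity of [2] with an inequality of Samorodnitsky [9]. It gives a condition under which no linear code beats coset averaging, and shows that this condition is nearly necessary on erasure channels.

Our converses use the assumption that the parent linear code is itself decodable. They do not apply to schemes whose decoders must exploit the constraint.

The paper is organized as follows. Section II fixes definitions. Section III states and proves the main results, and Section IV applies them to the three families of constraints studied in [2]. Section V lists open questions.

## II. Preliminaries

### A. Notation

Logarithms are to base 2, and $h$ is the binary entropy function. Binary words are added over $\mathbb F_2$. We write $w(x)$ for the Hamming weight of $x$, and $x_J$ for its restriction to a set $J$ of coordinates. For an event $\mathcal E$, we write $\mathbb E[U;\mathcal E]$ for $\mathbb E[U\mathbb 1_{\mathcal E}]$.

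For a probability distribution $\mu$ on $\mathbb F_2^n$, we put $\widehat\mu(s)=\sum_x\mu(x)(-1)^{s\cdot x}$, which is $2^n$ times the coefficient used in [2]. We use Pinsker's inequality in the weak form that total variation distance is at most the square root of relative entropy.

### B. Constrained Sequences

Let $G$ be a finite, strongly connected directed graph with $M$ states and at least one edge. Its edges are labelled by bits, and edges leaving the same state have distinct labels. Fix a nonempty set of initial states, and let $\mathcal A_n$ be the set of labels of length-$n$ paths that start in an initial state. We call $\mathcal A=(\mathcal A_n)$ an *irreducible finite-state constraint*. All constraints below are of this kind.

The follower set $\mathcal F(\mathsf s)$ of a state $\mathsf s$ is the set of labels of paths starting at $\mathsf s$. By merging states, we may assume that distinct states have distinct follower sets. Every state $\mathsf t$ then has a *synchronizing word*: a word that labels at least one path, and only paths ending at $\mathsf t$ [10, Sec. 3.3].

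Let $A$ be the adjacency matrix of $G$, $\lambda$ its Perron eigenvalue, and $p$ its period. The noiseless capacity is $C_0=\log\lambda$.

**Definition II.1.** A constraint is *affine* if there is a constant $b$ such that every $\mathcal A_n$ is a union of at most $b$ cosets of (possibly different) linear codes.

### C. Symmetric Channels and Linear Codes

Every BMS channel $W$ is equivalent to a binary symmetric channel whose crossover probability is random and known to the receiver [11, Ch. 4]. We therefore write the output on input $X\in\mathbb F_2^n$ as
$$Y=(\Theta,V),\qquad V=X+Z.$$
Here the pairs $(\Theta_i,Z_i)$ are i.i.d. and independent of the input, with $\Theta_i\in[0,\frac12]$ and $\Pr(Z_i=1\mid\Theta_i)=\Theta_i$. The capacity of $W$ is $C=1-\epsilon$, where $\epsilon=\mathbb E\,h(\Theta_1)$. The binary erasure channel (BEC) is the case $\Theta_1\in\{0,\frac12\}$.

Let $I_n$ be the maximum of $I(X;Y)$ over inputs supported on $\mathcal A_n$. The capacity of the constrained channel is $C_{\mathcal A}=\limsup_n I_n/n$.

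For a linear code $\mathcal C$ with syndrome map $\sigma$, the *equivocation* $e(\mathcal C)$ is $H(X\mid Y)$ for $X$ uniform on $\mathcal C$, or on any coset of $\mathcal C$. For such $X$, the word $V$ is conditionally independent of $(\Theta,Z)$ given $\sigma(Z)$. Hence
$$e(\mathcal C)=H(Z\mid\sigma(Z),\Theta).\tag{1}$$
In particular, passing to a subcode cannot increase the equivocation.

A sequence of linear codes $\mathcal C_n$, with $n$ ranging over an infinite set of lengths, is *decodable* if its block error probability under maximum-likelihood decoding over $W$ tends to zero. For $U\subseteq\mathbb F_2^n$, let $N(U;\mathcal A)=|U\cap\mathcal A_n|$.

**Definition II.2.** The *subcode capacity* $C_{\rm sub}$ is the supremum of $\limsup\frac1n\log\max\{1,N(\mathcal C_n;\mathcal A)\}$ over decodable sequences of linear codes.

By Fano's inequality, a decodable sequence has $e(\mathcal C_n)=o(n)$. Our upper bounds use only this property, so they also hold if just the bit error probability vanishes.

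## III. Main Results

### A. A Formula for the Subcode Capacity

We begin by replacing the decodability requirement with a penalty. Define
$$\Lambda_n=\max_{\mathcal C,\,v}\ \big[\log N(\mathcal C+v;\mathcal A)-e(\mathcal C)\big],$$
where the maximum is over all linear codes $\mathcal C\subseteq\mathbb F_2^n$ and all $v\in\mathbb F_2^n$. Taking $\mathcal C=\{0\}$ shows that $\Lambda_n\geq 0$.

**Proposition III.1.** *For every constraint and every BMS channel, $C_{\rm sub}=\limsup_n\Lambda_n/n$.*

*Proof.* The upper bound follows from $e(\mathcal C_n)=o(n)$. The lower bound is a random hashing argument.

Fix $n$ with $\Lambda_n>2\log M$, and a coset $U$ attaining $\Lambda_n$, with equivocation $e$. For some initial state $\mathsf s$ and some state $\mathsf s'$, at least $N_0=N(U;\mathcal A)/M^2$ words of $U$ label paths from $\mathsf s$ to $\mathsf s'$. Append to all words of $U$ the label of a fixed path from $\mathsf s'$ to $\mathsf s$ of length less than $M$. The $m$-th Cartesian power of the resulting coset contains at least $N_0^m$ constrained words. It is a coset of a linear code $\mathcal D_0$, and its span $\mathcal D$ is a union of at most two cosets of $\mathcal D_0$.

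Fix $\eta>0$ with $e+2\eta<\log N_0$. For an output $y$, let $\mathcal L(y)$ consist of the words $x\in\mathcal D$ whose posterior probability, under the uniform prior on $x+\mathcal D_0$, is at least $2^{-m(e+\eta)}$. Then $|\mathcal L(y)|\le2^{m(e+\eta)+1}$. By the law of large numbers, $\mathcal L(Y)$ contains the transmitted word with probability tending to one as $m\to\infty$.

Let $\mathcal D'\subseteq\mathcal D$ be defined by $r=\lceil m(e+2\eta)\rceil$ uniformly random parity checks. The nonzero words of $\mathcal D$ survive with probability $2^{-r}$, pairwise independently. Hence, when $0$ is sent, $\mathcal L(Y)\cap\mathcal D'=\{0\}$ with probability tending to one. By symmetry, the decoder that looks for a unique word in $\mathcal L(Y)\cap\mathcal D'$ has the same error probability for every codeword. By Chebyshev's inequality, $N(\mathcal D';\mathcal A)\ge N_0^m2^{-r-1}$ with probability tending to one.

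Some choice of checks therefore gives a decodable sequence of this size. Letting $\eta\to0$, we get $C_{\rm sub}\ge(\Lambda_n-2\log M)/(n+M)$, which proves the claim. ∎

### B. Constraints for Which Subcodes Achieve Capacity

To measure how far a random word $X$ is from lying in a decodable linear code, define its *defect*
$$D(X)=\min_{\mathcal C}\ \big[H(\sigma(X))+e(\mathcal C)\big],$$
where $\sigma$ is the syndrome map of the linear code $\mathcal C$.

**Theorem III.1.** *Let $\mathcal A$ be an irreducible finite-state constraint, and let $W$ be a BMS channel with $0<C<1$. Then $C_{\rm sub}=C_{\mathcal A}$ if and only if $\mathcal A$ is affine.*

*Moreover, if $\mathcal A$ is not affine, there are $\delta_0,g>0$ such that, for all large $n$, every random word $X\in\mathcal A_n$ with $D(X)\le\delta_0n$ satisfies*
$$I(X;Y)\le I_n-gn.\tag{2}$$

Thus, for a non-affine constraint, even a union of $2^{o(n)}$ cosets of a decodable linear code contains no capacity-achieving constrained code.

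We prove two lemmas and a proposition before the theorem. The first lemma finds a local witness that a constraint is not affine.

**Lemma III.1.** *At least one of the following holds.*

1. *The constraint is affine, and $pC_0$ is an integer.*
2. *There is an $\ell$ such that, for each pair of states joined by a path of length $\ell$, there are words $x_0,x_1,x_2$ labelling such paths with the following properties:*
   - *(a) $x_0+x_1+x_2$ labels no path in $G$;*
   - *(b) whenever $x_0$ labels a path, $x_1$ and $x_2$ label paths with the same endpoints.*

*Proof.* Choose a state $\mathsf t$ whose follower set is maximal under inclusion. Let $T_n$ be the set of labels of closed paths of length $n$ at $\mathsf t$.

Suppose first that every $T_n$ is closed under sums of three words, and hence is empty or a coset. Given an initial state $\mathsf s$ and a state $\mathsf s'$, fix labels $u$ and $u'$ of paths from $\mathsf t$ to $\mathsf s$ and from $\mathsf s'$ to $\mathsf t$. Consider the set of $x\in\mathbb F_2^n$ for which $uxu'$ labels a closed path at $\mathsf t$. This set is empty or a coset, lies in $\mathcal A_n$, and contains the labels of all length-$n$ paths from $\mathsf s$ to $\mathsf s'$. So $\mathcal A_n$ is a union of at most $M^2$ cosets. Further, by the Perron–Frobenius theorem, $|T_{(j+1)p}|/|T_{jp}|\to\lambda^p$. These ratios are powers of 2, so $pC_0$ is an integer.

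Otherwise, some $y_0,y_1,y_2\in T_n$ have a sum $y\notin T_n$. We claim that some $u\in\mathcal F(\mathsf t)$ has $yu\notin\mathcal F(\mathsf t)$. If $y\notin\mathcal F(\mathsf t)$, take $u$ empty. If not, $y$ leads from $\mathsf t$ to a state $\mathsf t'\ne\mathsf t$, and maximality lets us take $u\in\mathcal F(\mathsf t)\setminus\mathcal F(\mathsf t')$. With $z$ a synchronizing word for $\mathsf t$, the word $zyu$ then labels no path.

The lengths of the paths between two given states lie in one residue class modulo $p$, and include all large members of that class. So if $\ell$ is large, any two states joined by a path of length $\ell$ are joined by one with a label of the form $u'zy_0uu''$. Put $x_j=u'zy_juu''$. The sum of these three words contains $zyu$, which gives (a). Any path labelled $x_0$ is at $\mathsf t$ just before and just after $y_0$, which gives (b). ∎

The next lemma is the only place in the converse where linearity is used. It concerns independent samples from the posterior, a standard device in statistical physics [12].

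Let $X$ be the label of a random path $\Gamma$ that is independent of the noise. Given $Y$, draw $X^{(1)},\dots,X^{(k)}$ from the posterior of $X$, independently of each other and of everything else. Put $Z^{(j)}=V+X^{(j)}$ and
$$R_k=(\Theta,Z,Z^{(1)},\dots,Z^{(k)}).$$
Each pair $(Z^{(j)},Y)$ has the same distribution as $(Z,Y)$.

**Lemma III.2.** *We have $H(X\mid Y)\le D(X)$ and $I(\Gamma;R_k)\le(k+1)D(X)$.*

*Proof.* Let $\mathcal C$ attain the defect. Since $\sigma(V)=\sigma(X)+\sigma(Z)$, equation (1) gives
$$H(Z\mid\sigma(V),\Theta)\le H(\sigma(X))+H(Z\mid\sigma(Z),\Theta)=D(X).$$
The first claim follows, as $H(X\mid Y)=H(Z\mid V,\Theta)$. The displayed bound also holds for each $Z^{(j)}$ in place of $Z$. Since $\Gamma$ is independent of $(\Theta,Z)$,
$$I(\Gamma;R_k)\le H(Z^{(1)},\dots,Z^{(k)}\mid\Theta,Z)\le H(\sigma(X))+\sum_{j=1}^kH(Z^{(j)}\mid\sigma(V),\Theta)\le(k+1)D(X).\qquad∎$$

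We now describe the local changes. Assume alternative 2 of Lemma III.1, and split the first $m\ell$ coordinates into $m=\lfloor n/\ell\rfloor$ consecutive *windows* of length $\ell$.

For a window $J$, let $\mathcal B_J$ be the set of labels of length-$\ell$ paths with the same endpoints as the segment of $\Gamma$ in $J$. To *resample* $J$ is to replace that segment by the path whose label $X_J^*$ is uniform on $\mathcal B_J$. This preserves the constraint. Write $a=X_J+X_J^*$.

Let $O$ be the channel output outside $J$, and define functions on $\mathbb F_2^\ell$ by
$$\pi(x)=\Pr(X_J=x\mid O),\qquad\nu(z)=\Pr(Z_J=z\mid\Theta_J),\qquad q(v)=\sum_x\pi(x)\nu(v+x).$$
Thus $q$ is the conditional distribution of $V_J$ given $(O,\Theta_J)$, and $\pi$ vanishes on words that label no path. Set
$$\rho=\frac{q(V_J+a)}{q(V_J)},\qquad\Delta_J=\mathbb E[-\log\rho].$$
We will see that $\Delta_J$, which may be $+\infty$, measures how fast resampling $J$ increases the mutual information.

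For each fixed word $a'$, we have $\mathbb E[q(V_J+a')/q(V_J)\mid\Theta]\le1$. Summing over $a'$ gives $\mathbb E[\rho\mid\Theta]\le2^\ell$, and so, by Jensen's inequality,
$$\mathbb E[-\log\rho\mid\Theta]\ge-\ell.\tag{3}$$

**Proposition III.2.** *Assume alternative 2 of Lemma III.1, and let $0<C<1$. There are $c,\delta>0$, depending only on $G$, $\ell$ and $W$, such that $D(X)\le\delta m$ implies $\sum_J\Delta_J\ge cm$.*

*Proof.* We distinguish two cases, according to whether the channel is ever noiseless.

**Case 1: $\Pr(\Theta_1=0)=0$.** For $\tau>0$, let $\mathcal G_\tau$ be the event that $\Theta_i\ge\tau$ for all $i\in J$. Applying $\ln t\le t-1$ at $t=\sqrt\rho$ gives $-\ln\rho\ge(1-\rho)+(1-\sqrt\rho)^2$. Together with (3), this yields
$$(\ln2)\,\Delta_J\ \ge\ \mathbb E[1-\rho;\mathcal G_\tau]+\mathbb E[(1-\sqrt\rho)^2;\mathcal G_\tau]-\ell\Pr(\mathcal G_\tau^c).\tag{4}$$
We show that the first term is small on average, and that the second is bounded away from zero.

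*The first term.* On $\mathcal G_\tau$ we have $\nu\ge\tau^\ell$. The posterior probability that $X_J=x$ is $\pi(x)\nu(V_J+x)/q(V_J)$, and $X^{(1)}$ is independent of $a$ given $Y$. Hence, on $\mathcal G_\tau$,
$$\rho=\mathbb E\left[\frac{\nu(Z^{(1)}_J+a)}{\nu(Z^{(1)}_J)}\ \middle|\ Y,a\right].$$
The ratio inside the expectation lies in $[0,\tau^{-\ell}]$ on $\mathcal G_\tau$. If $a$ were independent of $(\Theta_J,Z_J^{(1)})$, its expectation over $\mathcal G_\tau$ would be exactly $\Pr(\mathcal G_\tau)$. Since $a$ is generated from $\Gamma$ using fresh randomness, Pinsker's inequality gives
$$\big|\mathbb E[1-\rho;\mathcal G_\tau]\big|\le\tau^{-\ell}\,I(\Gamma;\Theta_J,Z_J^{(1)})^{1/2}.$$
The pairs $(\Theta_J,Z_J^{(1)})$ are independent across windows. So these mutual informations sum to at most $I(\Gamma;R_1)$, which is at most $2\delta m$ by Lemma III.2. By the Cauchy–Schwarz inequality, the average over $J$ of the first term in (4) is at least $-\tau^{-\ell}\sqrt{2\delta}$.

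*The second term.* As $C>0$, there is a $\tau_0>0$ with $p_1=\Pr(\tau_0\le\Theta_1\le\frac12-\tau_0)>0$. Take $\tau\le\tau_0$, and restrict to the event that all $\Theta_i$, $i\in J$, lie in this interval. This event has probability $p_1^\ell$ and is independent of $(\Gamma,a,O)$. On it, $\nu\ge\tau_0^\ell$ and $\widehat\nu\ge(2\tau_0)^\ell$.

Write $f_a=f(\cdot+a)$, and let $\|\cdot\|$ be the Euclidean norm. Averaging over $Z_J$, and using $q\le1$ and Plancherel's theorem, we get
$$
\begin{aligned}
\mathbb E[(1-\sqrt\rho)^2\mid\Gamma,a,O,\Theta_J]&=\sum_v\frac{\nu(v+X_J)}{q(v)}\Big(\sqrt{q(v)}-\sqrt{q(v+a)}\Big)^2\\
&\ge\frac{\tau_0^\ell}4\|q-q_a\|^2\ \ge\ \kappa\|\pi-\pi_a\|^2,
\end{aligned}
$$
where $\kappa=\tau_0^\ell(2\tau_0)^{2\ell}/4$.

Let $x_0,x_1,x_2\in\mathcal B_J$ be given by Lemma III.1; they are distinct by (a). Given $(\Gamma,O)$, the word $a$ takes each value $a_j=X_J+x_j$ with probability at least $2^{-\ell}$. By the triangle inequality,
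$$\sum_{j=0}^2\|\pi-\pi_{a_j}\|^2\ge\frac13\|\pi-\pi_{a_0+a_1+a_2}\|^2\ge\frac13\pi(X_J)^2.$$
The last step holds because $X_J+a_0+a_1+a_2=x_0+x_1+x_2$, where $\pi$ vanishes. Finally, $\mathbb E\,\pi(X_J)^2=\mathbb E\sum_x\pi(x)^3\ge4^{-\ell}$. So the second term in (4) is at least $c_1=p_1^\ell\kappa\,8^{-\ell}/3$, which does not depend on $\tau$.

Since $\Pr(\Theta_1=0)=0$, we can choose $\tau$ with $\ell\Pr(\mathcal G_\tau^c)\le c_1/4$. We then choose $\delta$ with $\tau^{-\ell}\sqrt{2\delta}\le c_1/4$. The proposition follows with $c=c_1/2$.

**Case 2: $p_0=\Pr(\Theta_1=0)>0$.** Let $Y'=(\Theta',V')$ be the output of a second, independent transmission of $X$, and let $Y'_{<J}$ be its part preceding the window $J$. We claim that there are constants $k$ and $\gamma>0$, depending only on $G$, $\ell$ and $W$, such that
$$\Delta_J\le2\quad\Longrightarrow\quad I(Y'_J;R_k\mid Y'_{<J})\ge\gamma^2.\tag{5}$$

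Granting this, suppose that $\sum_J\Delta_J<m$. By (3), at least $m/(\ell+2)$ windows have $\Delta_J\le2$. The chain rule, data processing and Lemma III.2 then give
$$\frac{\gamma^2m}{\ell+2}\le I(Y';R_k)\le I(\Gamma;R_k)\le(k+1)\delta m.$$
This is false for small $\delta$, so the proposition holds with $c=1$. We prove (5) in three steps.

*Step 1: the words of $\mathcal B_J$ rarely have very small $\pi$-probability.* When $\Theta_J=0$, we have $\rho=\pi(X_J^*)/\pi(X_J)$. Using (3) on the complementary event, and $\mathbb E[-\log\pi(X_J)]\le\ell$, we find that $\Delta_J\le2$ implies
$$\mathbb E[-\log\pi(X_J^*)]\le(\ell+2)p_0^{-\ell}+\ell.$$
Let $K$ be $2^\ell$ times the right-hand side. Since $|\mathcal B_J|\le2^\ell$, Markov's inequality gives
$$\Pr\Big(\min_{x\in\mathcal B_J}\pi(x)<2^{-t}\Big)\le K/t\qquad\text{for all }t>0.\tag{6}$$

Fix the most likely pair of endpoints of $\Gamma$ in $J$, which has probability at least $M^{-2}$. Fix also its words $x_0,x_1,x_2$ from Lemma III.1. By (6) with $t_0=2KM^2$,
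$$\mathbb E\sqrt{\pi(x_0)\pi(x_1)}\ge b:=2^{-t_0}/(2M^2).$$
Put $u_j=\Pr(X_J=x_j\mid Y'_{<J})$. The pairs $(X,Y)$ and $(X,Y')$ have the same distribution, and the geometric mean is concave, so $\mathbb E\sqrt{u_0u_1}\ge b$. Therefore
$$\mathbb E[u_1;X_J=x_0]=\mathbb E[u_0u_1]\ge b^2.\tag{7}$$

*Step 2: $R_k$ distinguishes $x_0$ from $x_1$.* Let $\mathcal E$ be the event that $Z_J+Z_J^{(j)}=x_0+x_2$ for some $j\le k$. It is determined by $R_k$, and it says that $X_J^{(j)}=X_J+x_0+x_2$ for some $j$. By property (a), it cannot occur when $X_J=x_1$.

As $C<1$, there is a $\tau>0$ with $p_1=\Pr(\Theta_1\ge\tau)>0$. The event $\mathcal G_\tau$, defined as in Case 1, has probability $p_1^\ell$ and is independent of $(\Gamma,O,Y')$. On it, the posterior probability of $x_2$ given $Y$ is at least $\tau^\ell\pi(x_2)$. If $X_J=x_0$, then $x_2\in\mathcal B_J$ by property (b). So (6) gives
$$\Pr(X_J=x_0,\ \mathcal E^c\mid\mathcal G_\tau)\le K/t+(1-\tau^\ell2^{-t})^k.$$
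Choose $t$, and then $k$, to make this at most $b^2/2$. From (7) and $u_1\le 1$, we obtain
$$\mathbb E[u_1;\mathcal E]\ge p_1^\ell b^2/2.\tag{8}$$

*Step 3: the second transmission detects this.* Let $\mathcal E'$ be the event that $\Theta'_J=0$ and $V'_J=x_1$. It is determined by $Y'_J$ and forces $X_J=x_1$, so $\Pr(\mathcal E\cap\mathcal E')=0$. On the other hand, $\Pr(\mathcal E'\mid Y'_{<J})=p_0^\ell u_1$, and hence, by (8),
$$\mathbb E\big[\Pr(\mathcal E\mid Y'_{<J})\Pr(\mathcal E'\mid Y'_{<J})\big]=p_0^\ell\,\mathbb E[u_1;\mathcal E]\ge\gamma:=(p_0p_1)^\ell b^2/2.$$
So the joint distribution of $(Y'_{<J},Y'_J,R_k)$ is at total variation distance at least $\gamma$ from the one in which $Y'_J$ and $R_k$ are conditionally independent given $Y'_{<J}$. Pinsker's inequality gives (5). ∎

We now integrate along a family of input distributions, much as the area theorem [11] integrates along a family of channels.

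*Proof of Theorem III.1.* If $X$ is uniform on a nonempty set $\mathcal C\cap\mathcal A_n$, then $D(X)\le e(\mathcal C)$. By Lemma III.2,
$$\log N(\mathcal C;\mathcal A)=H(X)\le I(X;Y)+e(\mathcal C).\tag{9}$$
In particular, $C_{\rm sub}\le C_{\mathcal A}$ always.

Suppose that $\mathcal A$ is affine. By symmetry and concavity, the uniform distribution maximizes the mutual information among inputs supported on a coset $\mathcal C+v$. The maximum is $\log|\mathcal C|-e(\mathcal C)$, which is at most $\Lambda_n$ if the coset lies in $\mathcal A_n$. Conditioning on the first of the $b$ cosets that contains the input gives $I_n\le\Lambda_n+\log b$. Proposition III.1 now gives $C_{\rm sub}=C_{\mathcal A}$.

If $\mathcal A$ is not affine, then alternative 2 of Lemma III.1 holds, and this is all that we use from here on. Take $c,\delta$ from Proposition III.2, and let $X\in\mathcal A_n$ have $D(X)\le\delta m/2$. Choose a path $\Gamma$ from an initial state with label $X$. Resample each window independently with probability $\alpha$, and call the result $\Gamma_\alpha$, with label $X_\alpha\in\mathcal A_n$ and output $Y_\alpha$. Since $H(X_\alpha+X)\le m(h(\alpha)+\alpha\ell)$, there is a constant $\alpha_0\in(0,1)$ such that $D(X_\alpha)\le\delta m$ for all $\alpha\le\alpha_0$.

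Fix $\Theta=\theta$. Let $Q$ be the distribution of $V$ under $\Gamma_\alpha$, and let $Q_J$ be its distribution when $J$ is then resampled once more. Resampling does not change the endpoints of any window, so $Q_J$ is also the distribution obtained by setting the resampling probability of $J$ to one. As $Q$ is affine in the resampling probability of each window,
$$\frac{dQ}{d\alpha}=\frac1{1-\alpha}\sum_J(Q_J-Q).$$
The support of $Q$ is the same for all $0<\alpha<1$. In this range, therefore,
$$\frac{d}{d\alpha}H(Q)=\frac1{1-\alpha}\sum_J\sum_v\big(Q(v)-Q_J(v)\big)\log Q(v)=\frac1{1-\alpha}\sum_J\mathbb E[-\log\rho\mid\Theta=\theta],$$
where $\rho$ is computed for the window $J$ and the path $\Gamma_\alpha$.

The entropy $H(Q)$ is continuous at $\alpha=0$, and by (3) its derivative is bounded below on $(0,\alpha_0]$. We may thus integrate over $\alpha$ and average over $\theta$ in either order. Since the mutual information equals $H(V\mid\Theta)-n\epsilon$, Proposition III.2 gives
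$$I_n-I(X;Y)\ \ge\ I(X_{\alpha_0};Y_{\alpha_0})-I(X;Y)=\int_0^{\alpha_0}\frac{\sum_J\Delta_J(\Gamma_\alpha)}{1-\alpha}\,d\alpha\ \ge\ c\,\alpha_0m.$$
This proves (2) for $n\ge\ell$, with $\delta_0=\delta/(4\ell)$ and $g=c\alpha_0/(2\ell)$. Combining (2) and (9), we get $C_{\rm sub}\le C_{\mathcal A}-g$. ∎

The proof and Lemma III.1 give a simple sufficient condition for a gap.

**Corollary III.1.** *If $pC_0$ is not an integer, then $C_{\rm sub}<C_{\mathcal A}$ on every BMS channel with $0<C<1$.*

### C. Exact Values from the Fourier Transform

Let $l$ and $r$ be positive left and right Perron eigenvectors of $A$, with $l^Tr=1$. The stationary maxentropic chain on $G$ gives each length-$n$ path from $\mathsf s$ to $\mathsf s'$ the probability $\lambda^{-n}l_{\mathsf s}r_{\mathsf s'}$. Let $\mu$ be the distribution of its labels, and define
$$\beta=\sup_{s\neq0}|\widehat\mu(s)|^{1/w(s)},$$
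where $s$ ranges over nonzero words of all lengths.

**Theorem III.2.** *Let $\mathcal A$ be an irreducible finite-state constraint.*

1. *On every BMS channel, $C_{\rm sub}\ge C_0+C-1$, with equality if $C\ge\log(1+\beta)$.*
2. *On the BEC, $C_{\rm sub}>C_0+C-1$ if some $s\ne0$ has $\log(1+|\widehat\mu(s)|)>C^{w(s)}$. In particular, this holds if $C<\beta$.*

Coset averaging is thus optimal on all sufficiently good channels exactly when $\beta<1$. The undecided interval $[\beta,\log(1+\beta))$ for the BEC always has length less than $0.087$.

We use Samorodnitsky's inequality [9, Prop. 1.3], in the following equivalent form. If $\mathcal C$ is a linear code, and $T\subseteq\{1,\dots,n\}$ contains each coordinate independently with probability $t$, then
$$\log\sum_{s\in\mathcal C^\perp}(2^t-1)^{w(s)}\le tn-\mathbb E\dim\{x_T:x\in\mathcal C\}.\tag{10}$$

**Lemma III.3.** *Let $\mu'$ be a distribution on $\mathbb F_2^n$ with $|\widehat{\mu'}(s)|\le(2^C-1)^{w(s)}$ for all $s$. Then every coset of a linear code $\mathcal C$ satisfies $\log\mu'(\mathcal C+v)\le e(\mathcal C)-n\epsilon$.*

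*Proof.* As in [2, Thm. III.1], Plancherel's theorem gives
$$\mu'(\mathcal C+v)=\frac{|\mathcal C|}{2^n}\sum_{s\in\mathcal C^\perp}(-1)^{s\cdot v}\,\widehat{\mu'}(s).$$
Apply (10) with $t=C$. The expected dimension there is the mutual information $I_{\rm BEC}$ of a uniform codeword sent over the BEC of capacity $C$. Hence $\log\mu'(\mathcal C+v)\le\log|\mathcal C|-I_{\rm BEC}-n\epsilon$.

It remains to recall the known fact that $I_{\rm BEC}$ is at least the mutual information $\log|\mathcal C|-e(\mathcal C)$ over $W$. By the convexity in Mrs. Gerber's lemma [13], one use of $W$ conveys at most $C$ times the entropy of its input, and the BEC attains this bound. Apply this conditionally on the outputs at all other coordinates. It shows that replacing $W$ by the BEC, one coordinate at a time, never decreases the mutual information. ∎

*Proof of Theorem III.2.* Taking $\mathcal C=\mathbb F_2^n$ in Proposition III.1 gives the lower bound. Every word of $\mathcal A_n$ has $\mu$-probability at least a constant times $\lambda^{-n}$. So if $\beta\le2^C-1$, Lemma III.3 gives $\Lambda_n\le n(C_0-\epsilon)+O(1)$. This proves part 1.

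For part 2, pad $s$ with zeros so that its length $n_0$ is a multiple of $p$. One of the two values of $s\cdot x$ has $\mu$-probability $\xi=(1+|\widehat\mu(s)|)/2$. Let $A_s$ be the matrix that counts the length-$n_0$ paths whose labels give this value, so that $l^TA_sr=\lambda^{n_0}\xi$.

The matrix $A_s$ preserves the $p$ cyclic classes of $G$. For some class, the restrictions $l',r'$ of $l,r$ therefore satisfy $p\,l'^TA_sr'\ge\lambda^{n_0}\xi$. On this class, $\lambda^{-jp}A^{jp}\to p\,r'l'^T$ as $j\to\infty$. So, with $L=n_0+jp$, the spectral radius of $A_sA^{jp}$ is at least $\lambda^L(\xi-o(1))$.

Now impose the chosen parity check once in each of many consecutive blocks of length $L$, and prepend a fixed short word leading from an initial state to a suitable state. The number of constrained words in this coset grows, per block, at least as fast as the spectral radius. Its equivocation on the BEC is $L\epsilon-1+C^{w(s)}$ per block. By Proposition III.1,
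$$C_{\rm sub}\ge C_0+C-1+\frac{\log(1+|\widehat\mu(s)|)-C^{w(s)}-o(1)}{L},$$
and the last term is positive for large $j$. The final assertion follows since $\log(1+t)\ge t$ on $[0,1]$. ∎

## IV. Examples

Throughout this section, the channel is BMS with $0<C<1$.

### A. Charge Constraints

The $B$-charge constraint keeps the running sums of the symbols $(-1)^{x_i}$ between $0$ and $B$. For $B=2$, it was observed in [2] that $\mathcal A_n$ is the solution set of $x_1=0$ and $x_{2i}+x_{2i+1}=1$. This constraint is affine, so $C_{\rm sub}=C_{\mathcal A}$. On the BEC, the common value is $(1-\epsilon^2)/2$.

For $B\ge3$, the period is $2$, and $\lambda^2=4\cos^2\frac{\pi}{B+2}$ lies strictly between $2$ and $4$. By Corollary III.1, $C_{\rm sub}<C_{\mathcal A}$.

### B. Constant Subblock Composition Constraint

Fix a subblock length $L\ge3$ and a weight $1\le z\le L-1$, and require each successive subblock to have weight $z$.

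The words of length $L$ and weight $z$ do not form a coset. Indeed, if $z\le L-2$, three such words that share $z-1$ ones have a sum of weight $z+2$; the case $z=L-1$ follows by complementing. A coset inside $\mathcal A_{mL}$ therefore has at most $\big(\binom Lz-1\big)^m$ words. So the constraint is not affine, and $C_{\rm sub}<C_{\mathcal A}$.

We can also find $C_{\rm sub}$ exactly at low noise. Let $K_z^{(L)}$ be the Krawtchouk polynomial, and put
$$\beta_{L,z}=\max_{1\le j<L}\left(\frac{|K_z^{(L)}(j)|}{\binom Lz}\right)^{1/j},\qquad H_L=H(Z_1+\dots+Z_L\mid\Theta).$$
Here $\beta_{L,z}<1$, since no parity of $j$ coordinates, $1\le j<L$, is constant on the words of weight $z$.

**Corollary IV.1.** *If $C\ge\log(1+\beta_{L,z})$, then $C_{\rm sub}=\frac1L\big[\log\binom Lz+H_L\big]+C-1$.*

*Proof.* Shortening changes $\Lambda_n$ by at most one bit per coordinate in the direction needed, so it suffices to consider $n=mL$. Let $U$ be the coset of words whose subblocks all have the parity of $z$. It contains $\mathcal A_n$ and, by (1), has equivocation $m(L\epsilon-H_L)$. This gives the lower bound.

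For the upper bound, we may intersect any coset $\mathcal C+v$ with $U$, and so assume that it lies in $U$. Deleting the last bit of each subblock is then injective, and gives a coset of a code $\mathcal C'$. In each subblock, the sum of the bits of $V$ is a constant plus the sum of the noise bits. The deleted bits thus contribute at most $mH_L$ to $H(V\mid\Theta)$, and so
$$e(\mathcal C')\le e(\mathcal C)+m(H_L-\epsilon).$$

By [2, Lemma IV.3], the uniform distribution on the punctured constrained words has Fourier coefficients $\prod_i K_z^{(L)}(w(s_i))/\binom Lz$, where $s_i$ is the $i$-th punctured subblock of $s$. Lemma III.3 applies, and gives
$$\log N(\mathcal C+v;\mathcal A)\le m\log\tbinom Lz+e(\mathcal C')-m(L-1)\epsilon\le e(\mathcal C)+m\Big[\log\tbinom Lz+H_L-L\epsilon\Big].\qquad∎$$

### C. Runlength-Limited Constraints

Consider the $(d,k)$-RLL constraint with $0\le d<k\le\infty$ and $(d,k)\neq(0,\infty)$. Its graph is aperiodic and $0<C_0<1$, so Corollary III.1 gives $C_{\rm sub}<C_{\mathcal A}$.

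#### 1. The $(1,\infty)$-RLL Constraint

Here $C_0=\log\varphi$, where $\varphi=(1+\sqrt5)/2$. Let $f(s)=\sum_{x\in\mathcal A_n}(-1)^{s\cdot x}$. The recurrence of [2, Lemma IV.5] reads
$$f(s_1\cdots s_n)=f(s_2\cdots s_n)+(-1)^{s_1}f(s_3\cdots s_n).$$
This is the signed Fibonacci recurrence, whose growth under random signs was studied by Viswanath [14]. We need a bound for every sign pattern. Let $F_j$ be the Fibonacci numbers, with $F_1=F_2=1$.

**Lemma IV.1.** *For all $s\in\mathbb F_2^n$, we have $|f(s)|\le F_{n-w(s)+2}$. Further, $\widehat\mu(111)=-\varphi^{-3}$ and $\beta=1/\varphi$.*

*Proof.* Read $s$ from right to left. Starting from $(u,v)=(1,1)$, a zero maps $(u,v)$ to $(u+v,u)$, and a one maps it to $(u-v,u)$. The final value of $u$ is $f(s)$.

Consider the triple $(|u|,|v|,|u-v|)$, which starts as $(1,1,0)$. A one permutes its entries, and a zero replaces it by $(|u+v|,|u|,|v|)$. By induction, after $j$ zeros have been read, its largest entry is at most $F_{j+2}$ and its second largest is at most $F_{j+1}$. This proves the bound.

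Since $\widehat\mu(s)=\lim_j f(0^js0^j)/F_{n+2j+2}$, we get $|\widehat\mu(s)|\le\varphi^{-w(s)}$. Three consecutive ones map $(u,v)$ to $(-u,-v)$, so $\widehat\mu(111)=-\varphi^{-3}$. ∎

As $1+1/\varphi=\varphi$ and $1+\varphi^{-3}=2/\varphi$, Theorem III.2 gives the following.

**Corollary IV.2.** *For the $(1,\infty)$-RLL constraint, $C_{\rm sub}=C_0+C-1$ on every BMS channel with $C\ge C_0$. On the BEC with $C<(1-C_0)^{1/3}$, we have $C_{\rm sub}>C_0+C-1$.*

On the BEC, $C_{\mathcal A}=C_0-2\epsilon/(1+\varphi^2)+O(\epsilon^2)$ by [15, Cor. 3.3]. Since $1-2/(1+\varphi^2)=1/\sqrt5$, the loss at low noise is
$$C_{\mathcal A}-C_{\rm sub}=\epsilon/\sqrt5+O(\epsilon^2).$$

For noisier erasure channels, two choices of coset in Proposition III.1 improve on the rates of [3], [4].

First, require each successive triple to have odd weight. The constrained words are then concatenations of $100$, $010$ and $001$ in which $100$ never follows $001$. Their transfer matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has largest eigenvalue $\varphi^2$, so
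$$C_{\rm sub}\ge\tfrac13\big(2C_0+1-C^3\big)+C-1.\tag{11}$$

Second, let each block of length $j+1$ be a zero followed by one of the two alternating words of length $j$. This gives
$$C_{\rm sub}\ge\max_{j\ge1}\frac{1-\epsilon^j}{j+1}.\tag{12}$$
Taking $j=\lceil C^{-1/2}\rceil$ shows that $C_{\rm sub}/C\to1$ as $C\to0$, which doubles the rate $C/2$ in this limit. Table I lists some values.

| $C$ | $0.1$ | $0.3$ | $0.5$ | $0.6$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\max(C/2,\ C_0+C-1)$ | $0.050$ | $0.150$ | $0.250$ | $0.300$ | $0.394$ | $0.594$ |
| $C_{\rm sub}$ | $\ge0.068$ | $\ge0.170$ | $\ge0.254$ | $\ge0.324$ | $0.394$ | $0.594$ |

*Table I: Rates for the $(1,\infty)$-RLL constraint on the BEC. The last row uses (11), (12) and Corollary IV.2.*

#### 2. The $(d,\infty)$-RLL Constraints

For every $d\ge1$ we have $\beta<1$, so that $C_{\rm sub}=C_0+C-1$ on all sufficiently good channels.

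To see this, pick at least $w(s)/(2d+1)$ positions in the support of $s$, at mutual distances at least $2d+1$. Call such a position *free* if the $d$ bits on each side of it are zero. Flipping the first free position is an involution that preserves $\mu$ and changes the sign of $(-1)^{s\cdot x}$. So $|\widehat\mu(s)|$ is at most the probability that none of the chosen positions is free. Given the bits outside an interval of length $2d+1$, all admissible fillings of it are equally likely, so its centre is free with probability at least $4^{-d}$. Hence
$$\beta\le(1-4^{-d})^{1/(2d+1)}.$$

For a fixed channel, on the other hand, the loss can be an unbounded factor. Apply Lemma III.3 to the product distribution $\mu'(x)=2^{-n\epsilon}(2^\epsilon-1)^{w(x)}$, whose Fourier coefficients are $(2^C-1)^{w(s)}$. Constrained words have weight at most $\lceil n/(d+1)\rceil$, so
$$C_{\rm sub}\le\frac1{d+1}\log\frac1{2^\epsilon-1}.$$
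On the BEC, $C_{\mathcal A}\ge C\,C_0$ by [15, Thm. 2.2]. Also, $C_0\ge\frac{\log(d+1)}{2d}$, as one sees by alternating $d$ zeros with words of length $d$ and weight at most one. For each fixed BEC, therefore, $C_{\rm sub}/C_{\mathcal A}=O(1/\log d)$ as $d\to\infty$.

## V. Conclusion

We asked how well constrained subcodes of decodable linear codes can perform when the linear code is unrestricted. For irreducible finite-state constraints and BMS channels with $0<C<1$, they reach the constrained capacity precisely for the affine constraints. For the subblock and $(d,\infty)$-RLL constraints, we found their best rate exactly at low noise.

Several questions remain open. The gap produced by the proof of Theorem III.1 is very small, and we have not determined the subcode capacity of non-affine constraints at high noise. For the $(1,\infty)$-RLL constraint on the BEC, the capacity above which coset averaging is always optimal lies between $0.673$ and $0.695$. It would be interesting to know whether it equals $(1-C_0)^{1/3}$. One could also ask for the analogue of Theorem III.1 for group codes over larger alphabets.
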